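# Does Bounded Sensitivity to Cumulative Perturbations Force Trajectories to Have Finite Length?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system has bounded sensitivity if an additive disturbance displaces its trajectories by at most a constant $C$ times the supremum norm of the integrated disturbance. Sharifnassab and Golestani showed that a linear system has this property exactly when it is stable and has no periodic orbit. Its trajectories then converge and have finite length. We ask how much of this survives without linearity.

For every autonomous system on $\mathbb R^n$ with global trajectories and bounded sensitivity, we show that there are no periodic orbits and that bounded trajectories converge. Our main result is that, for locally Lipschitz vector fields, finiteness of length depends on the dimension. In the plane, every arc of a trajectory is at most $5C^2$ times as long as its chord. In $\mathbb R^3$, there is a globally Lipschitz vector field with bounded sensitivity that has a convergent trajectory of infinite length. Bounded trajectories do have finite length in every dimension if the system is also nonexpansive in some norm, or if the sensitivity bound holds between any two perturbed trajectories.

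## 1. Introduction

Consider a system $\dot x=f(x)$ on $\mathbb R^n$ and a disturbed copy $\dot{\tilde x}=f(\tilde x)+u(t)$ with the same initial state. The system has *bounded sensitivity to cumulative perturbations* if

$$\|\tilde x(t)-x(t)\|\le C\sup_{\tau\le t}\Big\|\int_0^\tau u(s)\,ds\Big\|, \tag{1}$$

with $C$ independent of the disturbance, the initial state and the time. The bound is useful because the integral of a noisy disturbance is usually much smaller than the integral of its norm.

Sharifnassab, Tsitsiklis and Golestani [1] proved (1) for subgradient flows of convex piecewise linear functions with finitely many pieces. Sharifnassab and Golestani [2] showed that it can fail for other convex functions. They also proved that a linear system satisfies (1) if and only if it is stable and orbit-free.

In both positive cases, bounded trajectories converge and have finite length. For linear systems this comes from exponential decay. For convex gradient flows it comes from the geometry of self-contracted curves [3, 4]. Neither explanation mentions sensitivity. In this paper we ask whether (1) alone forces this behaviour.

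Convergence turns out to be automatic, even for discontinuous systems. Length is more delicate. For locally Lipschitz fields in the plane, (1) makes the length of a trajectory a Lipschitz function of its initial point, uniformly in the time horizon, and bounded trajectories have finite length. In dimension three we construct a Lipschitz field that satisfies (1) and has a bounded trajectory of infinite length. We also show that this cannot happen if the system is nonexpansive in some norm, or has bounded sensitivity in the strong sense of [2]. In particular, the example separates the two notions of sensitivity, whose equivalence was left open in [2].

The closest earlier results on length concern self-contracted curves [3, 4, 5]. We use the theorem of Stepanov and Teplitskaya [5] in the nonexpansive case, although the trajectories we consider need not be self-contracted. Bhat and Bernstein [6] deduce convergence and stability from properties of the length as a function of the initial point. Our planar result goes in the opposite direction.

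Section 2 contains the definitions. The results are stated in Sections 3 and 4 and proved in Sections 5–8, with two lemmas deferred to the appendices. Section 9 lists open questions.

## 2. Preliminaries

Following [2], a dynamical system is a set-valued map $F:\mathbb R^n\to2^{\mathbb R^n}$. The norm $\|\cdot\|$ is Euclidean.

**Definition 1 (Perturbed trajectories).** A *perturbation* is a right-continuous, locally bounded function $U:\mathbb R_+\to\mathbb R^n$. A corresponding *perturbed trajectory from $a$* is a function

$$\tilde x(t)=a+\int_0^t\zeta(\tau)\,d\tau+U(t),\qquad \zeta(t)\in F(\tilde x(t)),$$

with $\zeta$ locally integrable. When $U=0$ we simply call it a *trajectory*.

**Standing assumption.** A trajectory defined on all of $\mathbb R_+$ starts from every point.

**Definition 2 (Bounded sensitivity).** $F$ has *bounded sensitivity* with constant $C$ if

$$\|\tilde x(t)-x(t)\|\le C\sup_{\tau\le t}\|U(\tau)\| \tag{2}$$

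for every trajectory $x$ and every perturbed trajectory $\tilde x$ from the same point. It has bounded sensitivity *in the strong sense* if any two perturbed trajectories from the same point satisfy

$$\|\tilde x_1(t)-\tilde x_2(t)\|\le C\sup_{\tau\le t}\|U_1(\tau)-U_2(\tau)\|. \tag{3}$$

We allow $U(0)\ne0$, whereas [2] compares trajectories with equal values at time zero. This changes neither notion. One can follow $x$ for a time $h$, then jump to the delayed path $\tilde x(\cdot-h)$, and let $h\to0$.

Under (2) we have $C\ge1$, and trajectories are unique. We write $S_ta$ for the trajectory from $a$. The constant perturbation $b-a$ gives

$$\|S_ta-S_tb\|\le C\|a-b\|. \tag{4}$$

An *equilibrium* is a point fixed by every $S_t$. The system is *nonexpansive* in a norm $N$ if every $S_t$ is 1-Lipschitz for $N$.

We use one result from the literature.

**Lemma 1 (Theorem 3.1 of [5]).** *For every finite-dimensional normed space there is a constant $K_0$ with the following property. If points $P_0,\dots,P_m$ satisfy $|P_k-P_j|\le|P_k-P_i|$ whenever $i\le j\le k$, then $\sum_k|P_{k+1}-P_k|\le K_0|P_m-P_0|$.*

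## 3. Convergence of Trajectories

The first theorem shows that orbit-freeness is necessary for bounded sensitivity, with no linearity or regularity assumption.

**Theorem 1.** *Let $F$ have bounded sensitivity with constant $C$. For a trajectory $x$, let $D(t)=\max_{\tau\le t}\|x(\tau)-x(0)\|$.*

*(a) $\|\dot x(t)\|\le C\,D(t)/t$ for almost every $t>0$.*

*(b) $D(t)\le14C^2\|x(t)-x(0)\|$ for every $t$. In particular, there is no nonconstant periodic trajectory.*

*(c) Either every trajectory converges to an equilibrium, or every trajectory tends to infinity.*

The proof is in Section 5. For a bounded trajectory, part (a) gives a speed of order $1/t$, which just fails to imply finite length.

## 4. Length of Trajectories

We say that the trajectories are *$K$-chord-arc* if all of them satisfy

$$\int_{t_1}^{t_2}\|\dot x(t)\|\,dt\le K\,\|x(t_2)-x(t_1)\|,\qquad 0\le t_1\le t_2 .$$

Every bounded trajectory then has finite length.

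### 4.1 Planar systems

**Theorem 2.** *If a locally Lipschitz vector field on $\mathbb R^2$ has bounded sensitivity with constant $C$, then its trajectories are $5C^2$-chord-arc.*

The proof is in Section 6. It shows that a trajectory can keep turning only if nearby trajectories approach it. In the plane, this controls the first variation of length.

### 4.2 A trajectory of infinite length

**Theorem 3.** *For every $n\ge3$ there is a globally Lipschitz vector field on $\mathbb R^n$ that has bounded sensitivity and a convergent trajectory of infinite length.*

The proof is in Section 7. The idea is to start from a planar curve of infinite length and let the third coordinate $z$ select a resolution. At height $z$, trajectories are attracted to the curve smoothed at scale $z$, and they follow it with rapidly decreasing speed.

Points that are too far from the curve for their height are lifted vertically. They therefore never have to follow its fine turns, which is what the plane does not permit. A very small upward drift prevents a perturbation from trapping the state among turns smaller than the perturbation itself.

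### 4.3 Nonexpansive systems and strong sensitivity

**Theorem 4.** *Let $F$ be a system on $\mathbb R^n$.*

*(a) If $F$ has bounded sensitivity with constant $C$ and is nonexpansive in a norm $N$, then its trajectories are $K$-chord-arc, with $K$ depending only on $C$ and $(\mathbb R^n,N)$.*

*(b) If $F$ has bounded sensitivity in the strong sense, then it is nonexpansive in some norm. Hence its trajectories are $K$-chord-arc for some $K$.*

The proof is in Section 8. Theorems 3 and 4 give the following.

**Corollary 1.** *The field of Theorem 3 has bounded sensitivity, but not in the strong sense, and it is not nonexpansive in any norm.*

## 5. Proof of Theorem 1

We regard a dilation of time as a perturbation, in the spirit of Angenent's parameter trick [7]. Let $0<s<t$ and $\lambda=s/t$. If $x$ has drift $\zeta$, then $\tau\mapsto x(\lambda\tau)$ is a perturbed trajectory with drift $\zeta(\lambda\tau)$ and perturbation

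$$U(\tau)=(1-1/\lambda)\big(x(\lambda\tau)-x(0)\big).$$

Applying (2) at time $t$ gives

$$\|x(t)-x(s)\|\le C\,\frac{t-s}{s}\,D(s), \tag{5}$$

which proves (a).

For (b), fix $t>0$ and let $e=\|x(t)-x(0)\|$. By (4), $\|x(\tau+t)-x(\tau)\|\le Ce$ for all $\tau$. Hence

$$D(kt)\le D(t)+kCe,\qquad k\in\mathbb N. \tag{6}$$

For $\tau\le t$, (5) and (6) yield

$$\|x(\tau)-x(0)\|\le2kCe+\|x(kt+\tau)-x(kt)\|\le 2kCe+\frac Ck D(t)+C^2e .$$

Taking $k=\lceil2C\rceil\le3C$ gives $D(t)\le7C^2e+D(t)/2$.

For (c), inequality (4) shows that either all trajectories are bounded or none is. An unbounded trajectory tends to infinity by (b). A bounded one has a cluster point $x^*=\lim x(t_k)$ with $t_k\to\infty$. By (4) and (5), $S_hx^*=\lim x(t_k+h)=x^*$ for every $h$. Then (4) gives $\|x(t)-x^*\|\le C\|x(t_k)-x^*\|$ for $t\ge t_k$, so $x(t)\to x^*$. ∎

This proof works in any norm, provided $C$ is a sensitivity constant for that norm.

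## 6. Proof of Theorem 2

Fix $T$, and let

$$L_T(a)=\int_0^T\|f(S_ta)\|\,dt .$$

This function is locally Lipschitz. We first show that it is $4C^2$-Lipschitz, by bounding its gradient almost everywhere. At an equilibrium $L_T$ attains its minimum, so its gradient vanishes there if it exists.

Each $S_t$ is injective with a locally Lipschitz inverse. By the theorems of Rademacher and Fubini, for almost every $a$ the derivative $A(t)=Df(S_ta)$ exists for almost every $t\le T$. Fix such an $a$ with $f(a)\neq0$, and let $x(t)=S_ta$.

Let $U$ be a right-continuous step function, and let $x_h$ be the perturbed trajectory from $a$ with perturbation $hU$. By Gronwall's inequality and dominated convergence, $(x_h-x)/h$ converges on $[0,T]$, as $h\to0$, to the solution of

$$\xi(t)=U(t)+\int_0^tA\xi .$$

By (2), $\|\xi(t)\|\le C\sup\|U\|$.

Let $p$ solve $\dot p=-A^{\mathsf T}p$, where $p(0)$ is a unit vector orthogonal to $f(a)$. Differentiating $\langle p,\xi-U\rangle$ gives

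$$\langle p(t),\xi(t)\rangle=\langle p(t),U(t)\rangle-\int_0^t\langle\dot p,U\rangle .$$

Put $W(t)=\int_0^t\|\dot p\|$. Taking the supremum over $\|U\|\le1$ gives $\|p(t)\|+W(t)\le C\|p(t)\|$. The left side is at least $\|p(0)\|=1$, so $C\|p\|\ge\max\{1,W\}$. Consequently

$$\int_0^T\frac{\|\dot p\|}{\|p\|^2}\,dt\le C^2\int_0^\infty\frac{dW}{\max\{1,W\}^2}=2C^2 . \tag{7}$$

The velocity $\dot x$ never vanishes and satisfies $\ddot x=A\dot x$, so it stays orthogonal to $p$. Because we are in the plane, the unit tangent $e=\dot x/\|\dot x\|$ is a fixed rotation of $p/\|p\|$. Thus $\dot e$ is parallel to $p$, and $\|\dot e\|\le\|\dot p\|/\|p\|$.

Now take $U\equiv v$ with $\|v\|=1$. Then $\dot\xi=A\xi$, and $\langle p,\xi\rangle$ is a constant of absolute value at most one. It follows that $|\langle\dot e,\xi\rangle|\le\|\dot p\|/\|p\|^2$. The derivative of $L_T$ at $a$ in the direction $v$ equals

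$$\int_0^T\langle e,\dot\xi\rangle\,dt=\big[\langle e,\xi\rangle\big]_0^T-\int_0^T\langle\dot e,\xi\rangle\,dt .$$

By (7), its absolute value is at most $C+1+2C^2\le4C^2$, as claimed.

Finally, let $x$ be any trajectory and $t>0$. Then

$$\int_0^t\|\dot x\|-\int_T^{T+t}\|\dot x\|=L_T(x(0))-L_T(x(t))\le4C^2\|x(t)-x(0)\|.$$

By (6), $\limsup_{T\to\infty}D(T)/T\le C\|x(t)-x(0)\|/t$. By Theorem 1(a), the upper limit of the second integral is therefore at most $C^2\|x(t)-x(0)\|$. This proves the bound on $[0,t]$, and a time shift gives it on every interval. ∎

## 7. Proof of Theorem 3

It suffices to treat $n=3$, since further coordinates can be given zero drift. We write $X\lesssim Y$ or $X=O(Y)$ for bounds whose constants do not depend on the point, the trajectory or the size of the perturbation.

### 7.1 Coordinates

Write points as $p=(x,z)\in\mathbb R^2\times\mathbb R$. Let

$$Q=\{\|x\|\le1,\ |z|\le1\},\qquad P_j=[-j,j]^2\times\mathbb R .$$

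Let $o_1,\dots,o_4$ be the points $(\pm0.6,0)$ and $(0,\pm0.6)$, and let $(c_1,\dots,c_4)=(-0.6,-0.2,0.2,0.6)$. Define

$$\alpha_i(x,z)=\big(o_i+x/3,\ z/3\big),\qquad \beta_i(x,z)=\big((c_i,0)+x/9,\ z/3\big).$$

The four cylinders $\alpha_i(Q)$ are disjoint and lie in the interior of $Q$. The same holds for the $\beta_i(Q)$.

For a word $\omega=i_1\cdots i_k$, put $\alpha_\omega=\alpha_{i_1}\circ\cdots\circ\alpha_{i_k}$, and define $\beta_\omega$ likewise. Let $(c_\omega,0,0)$ be the centre of $\beta_\omega(Q)$, and let $I_\omega=[c_\omega-9^{-k},c_\omega+9^{-k}]$. Distinct intervals of level $k$ are more than $9^{-k}$ apart.

Let $\mathcal T$ consist of all prefixes, including the empty one, of the words

$$\underbrace{4\cdots4}_{k}\;1\;i_1\cdots i_{4k},\qquad k\ge0,\quad i_j\in\{1,2,3,4\}.$$

The only infinite branch of this tree is $444\cdots$. Let $p^*$ be the fixed point of $\alpha_4$, and $(s^*,0,0)$ that of $\beta_4$. Define

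$$m(s)=\inf_{\omega\in\mathcal T}\big(|s-c_\omega|+9^{-|\omega|}\big),\qquad R(s,z)=\min\{1,\ m(s)+z^2\},\qquad d(s)=(s^*-s)_+ .$$

The next lemma straightens the curve that the long trajectory will follow. The construction is modelled on Whitney's example of a function that is not constant on a connected set of critical points [8]. The proof is in Appendix A.

**Lemma 2.** *There is a homeomorphism $\Psi(p)=(s(p),u(p),z)$ of $\mathbb R^3$ that is a diffeomorphism away from $p^*$, is the identity outside $Q$, and maps $\alpha_\omega(Q)$ onto $\beta_\omega(Q)$ for all $\omega\in\mathcal T$. With $H=(s,u)$ and $r=(R(s,z)+|u|)^{1/2}$, the following hold on $P_4$.*

*(a) The function $r$ is Lipschitz. Away from $p^*$, $\|DH\|\lesssim r$, $\|(D_xH)^{-1}\|\lesssim1/r$ and $\|D^2H\|\lesssim1$.*

*(b) $r\gtrsim3^{-k}$ outside the cylinders $\alpha_\omega(Q)$ with $\omega\in\mathcal T$ and $|\omega|=k$.*

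*(c) $d(s)^5\lesssim m(s)\le d(s)$ for $-4\le s<s^*$.*

*(d) If $\eta\le1$, $|z-z'|\le\eta$ and $\|H(p)-H(p')\|\le\eta(r(p)+\eta)$, then $\|p-p'\|\lesssim\eta$.*

Thus $s$ measures progress along the curve, $u$ measures the offset from it, and $r$ is the local length scale.

### 7.2 The vector field

Put

$$\ell(s)=c\,d(s)^6,\qquad \theta(s)=-\ell'(s)=6c\,d(s)^5,\qquad w=\frac{|u|}{Ar},\qquad q=w-2\ell(s)-z,$$

with $w(p^*)=0$. By Lemma 2, we can fix $A\ge1$ large and $c>0$ small so that, on $P_4$:

- $w$ and $2\ell(s)$ are $\frac18$-Lipschitz functions of $p$;
- $w\le1$, and $\ell,\theta\le\frac1{10}\min\{1,m\}$.

Let $b$ be the continuous function that equals $3$ on $(-\infty,-5/4]$, equals $1$ on $[-1,\infty)$, and is affine in between. For $s<s^*$ define

$$v(s,z)=\theta(s)\,b\big(z/\ell(s)\big)\,(1-z_+)_+,\qquad \psi(s)=\exp\big(-\Lambda\,d(s)^{-15}\big),$$

and let both vanish for $s\ge s^*$. The function $v$ is nonincreasing in $z$ and satisfies $0\le v\le3\theta$. It is Lipschitz in $s\in[-4,4]$, uniformly in $z$.

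Let $V$ be the vector field on $P_4\setminus\{p^*\}$ whose components in the coordinates $(s,u,z)$ are

$$\big(1,\ -\kappa u/r^2,\ v(s,z)\big).$$

Here $\kappa$ is a large constant depending on $A$ and $c$. The constant $\Lambda$ is chosen last, and implicit constants in the proofs of Lemmas 3 and 4 do not depend on it.

Let $\Sigma=[-4,4]^2\times[-4,\infty)$. Let $\chi:\mathbb R^3\to[0,1]$ have a Lipschitz square root, equal $1$ on $[-3,3]^2\times[-3,\infty)$, and vanish outside $\Sigma$. Let $\Pi$ be the projection onto $[-2,2]^2$. Our system is

$$f=G+f_0,\qquad G=\chi\,\psi(s)\,V,\qquad f_0(x,z)=\big(\Pi x-x,\ q(\Pi x,z)_+\big),$$

where $G=0$ wherever $\chi\psi=0$.

On $\{s<s^*\}$, the field $V$ and its derivative are bounded by powers of $1/d$, while $\psi$ vanishes to infinite order at $s^*$. Hence $g=(\chi\psi)^{1/2}$ is Lipschitz and $\|DG\|\lesssim g$ almost everywhere. Thus $f$ is globally Lipschitz, and

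$$\|G(p')-G(p)\|\lesssim\big(g(p)+\|p'-p\|\big)\|p'-p\|, \tag{8}$$

with a constant depending on $\Lambda$.

**The long trajectory.** Let $\dot s=\psi(s)$ with $s(0)=-2$, and consider the curve with coordinates $(s,0,-\ell(s))$. On it, $q=-\ell\le0$ and $v=\theta$. It is therefore a trajectory of $f$, and it converges to $p^*$.

It meets $\alpha_\omega(Q)$ for every $\omega\in\mathcal T$, because $c_\omega<s^*$ and $\ell(c_\omega)\le m(c_\omega)\le9^{-|\omega|}$. There are at least $4^{4k}$ such cylinders of level $5k+1$, at mutual distances $\gtrsim3^{-5k}$. Its length is thus $\gtrsim(256/243)^k$ for every $k\ge1$, and so is infinite.

It remains to prove bounded sensitivity.

### 7.3 Initial points that need no lifting

Let $\mathcal A=\{p\in P_2:q(p)\le0\}$.

Suppose that $p,\tilde p\in P_4$ and $\|\tilde p-p\|\le\varepsilon$, and mark quantities evaluated at $\tilde p$ with a tilde. By Lemma 2(a),

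$$|\tilde s-s|\lesssim\varepsilon(r+\varepsilon). \tag{9}$$

Write $\partial$ for the derivative at $p$ in the direction $V(\tilde p)$. Both $\|V\|$ and $\|\nabla(u/r^2)\|$ are $O(1/r)$, and $\|D^2H\|\lesssim1$. Therefore, when $r/\varepsilon$ exceeds a sufficiently large constant,

$$\partial s=1+O(\varepsilon/r)\in[0.9,1.1],\qquad \partial u=-\kappa u/r^2+O(\varepsilon/r),\qquad \partial z=v(\tilde s,\tilde z). \tag{10}$$

The next lemma, proved in Appendix B, allows us to discard $f_0$ when starting in $\mathcal A$.

**Lemma 3.** *For sufficiently large $\kappa$, the following hold.*

*(a) A trajectory of $f$ starting in $P_2$ stays there, and satisfies $\dot q\le-q/2-\chi\theta\psi/2$ almost everywhere on $\{q>0\}$. In particular, a trajectory starting in $\mathcal A$ stays in $\mathcal A$ and is a trajectory of $G$.*

*(b) For sufficiently small $\varepsilon$, a perturbed trajectory of $f$ from $a\in\mathcal A$ with $\|U\|\le\varepsilon$ is also a perturbed trajectory of $G$ from $a$, with a perturbation of size $O(\varepsilon)$.*

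The main estimate is the following.

**Lemma 4.** *Choose $\kappa$, and then $\Lambda$, sufficiently large. For sufficiently small $\varepsilon>0$, every perturbed trajectory $\tilde p$ of $G$ from $a\in\mathcal A$ with $\|U\|\le\varepsilon$ stays within $O(\varepsilon)$ of the trajectory from $a$.*

*Proof.* Work on an arbitrary finite time interval. Put $y=\tilde p-U$, so that $\dot y=G(\tilde p)$ and $y(0)=a$. Unmarked quantities are evaluated along $y$, and $s_0=s(a)$.

Since $\Psi$ is the identity outside $Q$,

$$x_i\,G_i(x,z)\le0\quad\text{whenever } |x_i|>1,\qquad i=1,2. \tag{11}$$

Thus $y$ stays in $P_2$. Its height $z$ is nondecreasing and starts at or above $-2\ell\ge-1/5$. In particular $\tilde\chi=1$.

*Step 1: regular and singular times.* Choose $\delta=3^{-k}\in[M\varepsilon,3M\varepsilon)$. Call the cylinders $\alpha_\omega(Q)$ with $\omega\in\mathcal T$ and $|\omega|=k$ *boxes*. By Lemma 2(b), $r\gtrsim\delta$ outside the boxes. Fix $M$ so large that (10) holds there.

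The coordinate $s$ can then decrease only inside a box. It never crosses a gap between the level-$k$ intervals $I_\omega$ from right to left.

Call a time *singular* if $s\in I_\omega$ for a box $\alpha_\omega(Q)$ that $y$ visits, and *regular* otherwise. The singular times belonging to one box form a closed interval. Inside the box, $|u|\le\delta^2$ and $|z|\le\delta$. Outside it, $|\dot u|+|\dot z|\lesssim\dot s$, and $I_\omega$ has length $2\delta^2$. Hence

$$|u|\lesssim\delta^2,\qquad |z|\lesssim\delta,\qquad m(s)\le2\delta^2\qquad\text{at singular times.} \tag{12}$$

At regular times we have $s\ge s_0$, and $\dot s=0$ only if $\dot y=0$. We may therefore differentiate with respect to $s$ at those times.

Let $(s,\bar u(s),\bar z(s))$, for $s\ge s_0$, be the integral curve of $V$ through $a$. If it reaches $(s^*,0,0)$, continue it by $\bar u=\bar z=0$. Extend $\bar u$ and $\bar z$ as constants for $s<s_0$. Both functions are Lipschitz. Put $\bar R(s)=R(s,\bar z(s))$, so that $|\bar R'|\le2$.

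On $\mathcal A$ we have $|u|\le BR$, where $B=(2A+1)^2$. This is clear if $|z|>1$. Otherwise $w\le z+2\ell\le2\sqrt R$, which gives $r^2\le R+2Ar\sqrt R$ and hence $r^2\le BR$.

Take $\kappa\ge4(B+2)^2$. While $0<|\bar u|\le B\bar R$, the logarithmic derivative of $|\bar u|/\bar R$ is at most $\big(2-\kappa/(B+1)\big)/\bar R<0$. Therefore

$$|\bar u|\le B\bar R\qquad\text{for } s\ge s_0 . \tag{13}$$

*Step 2: the height.* At regular times, (9), (10) and the bound $v\le r^2$ give

$$\frac{d}{ds}\big(z-\bar z(s)\big)=v(s,\tilde z)-v(s,\bar z(s))+O(\varepsilon).$$

Since $v$ is nonincreasing in $z$, the quantity $(|z-\bar z(s)|-\varepsilon)_+$ grows by $O(\varepsilon)$ in total over the regular times.

Over all singular intervals together, $z$ increases by $O(\delta)$, by (12) and monotonicity. Over one such interval, $\bar z(s)$ changes by $O(\delta^2|I_\omega|)$, and the $I_\omega$ are disjoint. Thus, at all times,

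$$|z-\bar z(s)|\lesssim\delta,\qquad\text{and hence}\qquad \big|\sqrt R-\sqrt{\bar R}\big|\lesssim\delta. \tag{14}$$

*Step 3: the offset.* Let $\eta=L\delta$, with $L\ge1$ a large constant, and define the following functions of $s$:

$$\rho=(\bar R+100\eta^2)^{1/2},\qquad \nu=\eta\rho,\qquad \mu=\eta/\rho .$$

Then $|\nu'|\le\mu\le1/10$ and $10\eta^2\le\nu\le\rho^2/10$. Implicit constants in this step do not depend on $L$. We claim that $\Delta=u-\bar u(s)$ satisfies

$$|\Delta|\le\nu(s). \tag{15}$$

Initially $\Delta=0$. At singular times, (12)–(14) give $|\Delta|\lesssim\delta^2$, so $|\Delta|<\nu/2$ for large $L$. (If $s<s_0$, then time zero is singular and $\bar u(s)=u(a)=O(\delta^2)$.)

Consider a regular time at which $|\Delta|\ge\nu/2$. By (14) and $r\gtrsim\delta$, we have $\bar R\lesssim r^2$. Also $\eta^2\lesssim|u|+|\bar u|\lesssim r^2$. Hence $\rho\lesssim r$.

Put $\varphi(t)=t/(\bar R+|t|)$. By (10) and (14),

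$$\frac{d\Delta}{ds}=-\kappa\big(\varphi(u)-\varphi(\bar u)\big)+O(\delta/r).$$

The function $\varphi$ is increasing, and (13) gives

$$|\varphi(u)-\varphi(\bar u)|\ge\frac{\min\{1,|\Delta|/\bar R\}}{(B+2)^2}\ge\frac{\mu}{2(B+2)^2}.$$

For large $L$ it follows that $d|\Delta|/ds\le-2\mu+O(\mu/L)\le-\mu\le\nu'$. This proves (15).

By (13)–(15), $r\lesssim\rho$. After enlarging $L$, (9) therefore gives

$$|\tilde s-s|\le\nu(s)/2 . \tag{16}$$

We now fix $L$. Then $\rho\lesssim r+\delta$ at all times. At regular times $\varepsilon/r\lesssim\mu$, and at singular times $\rho^2$, $\nu$ and $\delta^2$ are comparable.

*Step 4: progress along the curve.* Let $\bar s(t)$ solve $\dot{\bar s}=\psi(\bar s)$ with $\bar s(0)=s_0$. We claim that

$$|s(t)-\bar s(t)|\le3\nu(s(t)). \tag{17}$$

Suppose first that $s_0\ge s^*$, so that $\bar s$ is constant. By Step 1, $s\ge s_0-2\delta^2$. To reach $s=s_0+3\nu(s)$, the path would have to cross a part of $[s-\nu,s]$ lying outside all the level-$k$ intervals. There $\tilde s>s^*$ by (16), so $\dot y=0$. This proves (17) in this case.

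Now let $s_0<s^*$. By Lemma 2(c), the increasing function $-(\log\psi)'=15\Lambda d^{-16}$ is $\gtrsim\Lambda/(\theta m^2)$. Moreover, $m(\sigma)\lesssim\rho(s)^2$ when $|\sigma-s|\le3\nu(s)$. For such $\sigma<s^*$, and a constant $c_0>0$ independent of $\Lambda$, we obtain

$$\psi(\sigma)\ge\Big(1+\frac{c_0\Lambda\,\nu}{\theta(\sigma)\,\rho^4}\Big)\psi(\sigma+\nu). \tag{18}$$

The fraction in (18) is always $\gtrsim\Lambda\mu$. At singular times it is $\gtrsim\Lambda/(\theta(\sigma)\delta^2)$.

Let $T(\sigma)=\int_{s_0}^\sigma ds/\psi(s)$, which is $+\infty$ for $\sigma\ge s^*$. Then $T(\bar s(t))=t$, so it suffices to prove

$$T(s-3\nu)<t<T(s+3\nu).$$

Both inequalities hold at time zero. Suppose that one of them first becomes an equality at time $t$.

If $t$ is regular, then near $t$, (10), (16) and (18) give, in the respective cases,

$$\frac d{dt}T(s-3\nu)\le(1+3\mu)(1+O(\mu))\frac{\psi(s-2\nu)}{\psi(s-3\nu)}<1,$$

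$$\frac d{dt}T(s+3\nu)\ge\frac{1-3\mu}{1+O(\mu)}\cdot\frac{\psi(s+2\nu)}{\psi(s+3\nu)}>1,$$

for large $\Lambda$. Either inequality contradicts the choice of $t$.

Suppose that $t$ is singular, with $s\in I_\omega$, and that $t=T(s-3\nu)$. Then $s-3\nu\ge s_0$, so $y$ has crossed the interval of length $\delta^2$ immediately to the left of $I_\omega$. It did so outside the boxes, with $\dot s\le2\psi(s-\nu)$ by (16). Hence

$$\delta^2\le2t\,\psi(s-\nu)\le\frac{8\,\psi(s-\nu)}{\psi(s-3\nu)} .$$

For large $\Lambda$ this contradicts (18).

Finally, suppose that $t$ is singular and $t=T(s+3\nu)$. Here we use the upward drift. At all earlier times the $s$-coordinate of $y$ was at most $s+2\delta^2$, so that of $\tilde p$ was at most $s+\nu$. By (12) and monotonicity, the heights of $y$ and $\tilde p$ were at most $1/2$. Thus $\dot z\ge\frac12(\theta\psi)(s+\nu)$ throughout $[0,t]$, while $z$ increased by less than one. It follows that

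$$\frac{\nu}{\psi(s+2\nu)}\le T(s+3\nu)=t\le\frac{2}{\theta(s+\nu)\,\psi(s+\nu)} .$$

For large $\Lambda$ this contradicts (18) with $\sigma=s+\nu$. So (17) holds.

The trajectory from $a$ has coordinates $(\bar s,\bar u(\bar s),\bar z(\bar s))$. By (14), (15) and (17), its height differs from that of $y$ by $O(\delta)$, and its $H$-coordinates differ by $O(\nu)=O(\delta(r+\delta))$. Lemma 2(d) completes the proof. ∎

### 7.4 Arbitrary initial points

Let $p$ be a trajectory of $f$. Let $\tilde p$ be a perturbed trajectory from the same point, with $\|U\|\le\varepsilon$ on the time interval considered.

We use the following restart argument. Suppose that the two paths are $O(\varepsilon)$-close up to a time at which $p$ is within $O(\varepsilon)$ of a point $a'$. From then on, both are perturbed trajectories from $a'$ with perturbations of size $O(\varepsilon)$. By the triangle inequality, it is enough to prove the sensitivity bound from $a'$.

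The field $f_0$ satisfies (3) with some constant $C_0$. To see this, take two of its perturbed trajectories whose perturbations differ by at most $\varepsilon$, and let $e$ be the difference of their integrated drifts. For $i=1,2$, the $i$th component of $f_0$ is a nonincreasing function of $x_i$. Thus $e_i\dot e_i\le0$ when $|e_i|>\varepsilon$, and the horizontal distance is at most $3\varepsilon$. Since $q+z$ is $\frac14$-Lipschitz, we then have $e_3\dot e_3\le0$ when $|e_3|>2\varepsilon$.

Treating the integrals of $G$ as perturbations of $f_0$, we obtain

$$\|\tilde p(t)-p(t)\|\le E(t):=C_0\Big(\varepsilon+\int_0^t\|G(\tilde p)-G(p)\|\Big). \tag{19}$$

By continuity, the integral stays zero until $p$ comes within $2C_0\varepsilon$ of $\Sigma$. Restarting at that time, we may assume that $p(0)\in\Sigma$.

From such a point, the horizontal coordinates of $\tilde p-U$ stay in $[-4-\varepsilon,4+\varepsilon]$. Its height is nondecreasing and does not increase above the level $1+\varepsilon$. Hence $\|\tilde p-p\|\lesssim1+\varepsilon$. This settles all $\varepsilon$ above any fixed positive threshold, so we may assume that $\varepsilon$ is small.

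We restart twice more, first in $\Sigma\cap P_2$ and then in $\mathcal A$. In the first stage let $J=(|x_1|-2)_++(|x_2|-2)_+$, and in the second let $J=q$. In both stages $J(p(0))\le5$, and for some $c'>0$,

$$\dot J\le-J/2-c'g^4\qquad\text{along } p,\text{ while } J>0. \tag{20}$$

In the first stage this follows from (11), because $|G_i|\ge g^2\ge g^4$ when $|x_i|>2$. In the second it follows from Lemma 3(a) and $\psi\lesssim\theta$.

Let $t_1$ be the first time at which $J\le\varepsilon$. Integrating (20) gives

$$t_1\le2\log(5/\varepsilon),\qquad \int_0^{t_1}e^{t/2}g(p)^4\,dt\lesssim1 .$$

By Hölder's inequality, $\int_0^{t_1}g(p)\,dt\lesssim1$.

By (8) and (19), $\dot E\lesssim(g(p)+E)E$. As long as $t\le t_1$ and $E\le\sqrt\varepsilon$, Gronwall's inequality gives

$$E\le C_0\varepsilon\exp\big(O(1+t_1\sqrt\varepsilon)\big)=O(\varepsilon).$$

For small $\varepsilon$, this bound therefore holds on all of $[0,t_1]$.

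At time $t_1$, the point $p$ is within $O(\varepsilon)$ of the target set of the stage. For the second stage, note that raising $z$ decreases $q$ at rate at least $3/4$. We may thus restart in $\mathcal A$, where Lemmas 3 and 4 give the required bound. ∎

## 8. Proof of Theorem 4

**Part (a).** Measure everything in the norm $N$, and let $C$ be a sensitivity constant for that norm. By nonexpansiveness, the speed $N(\dot x(t))$ agrees almost everywhere on $(0,\infty)$ with a nonincreasing, right-continuous function $\sigma(t)$. By continuity, it suffices to consider an interval $[t_0,T]$ with $t_0>0$ and $\sigma(T)>0$. Let $L$ be the length of this arc, and $D$ its largest distance from $x(t_0)$.

Fix $\vartheta\in(0,1)$. Let $t_{k+1}$ be the first time after $t_k$ at which $\sigma\le\vartheta\sigma(t_k)$, or $T$ if that comes earlier. This gives a finite partition $t_0<\dots<t_m=T$. Put $l_k=N(x(t_{k+1})-x(t_k))$ and $b_k=14C^3l_k$.

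By Theorem 1(a) and (b), for almost every $t\in(t_k,t_{k+1})$,

$$\vartheta\sigma(t_k)<\sigma(t)\le\min\Big\{\sigma(t_k),\ \frac{b_k}{t-t_k}\Big\}.$$

In particular $t_{k+1}-t_k\le b_k/(\vartheta\sigma(t_k))$. Integrating the upper bound gives

$$L\le14C^3\big(1+\log(1/\vartheta)\big)\sum_{k<m}l_k . \tag{21}$$

Let $L_k$ be the length of the arc over $[t_0,t_k]$. For $i<j<k<m$ and $h=t_j-t_i$, nonexpansiveness gives

$$\begin{aligned}N(x(t_k)-x(t_j))&\le N(x(t_k+h)-x(t_i+h))+h\,\sigma(t_k)\\&\le N(x(t_k)-x(t_i))+\vartheta(L_j-L_i).\end{aligned}$$

The last step uses $\sigma(t_k)\le\vartheta\sigma(t_j)$.

The points $(x(t_k),\vartheta L_k)$, $k<m$, therefore satisfy the hypothesis of Lemma 1 in $\mathbb R^{n+1}$ with the norm $N(x)+|z|$. Since $l_{m-1}\le2D$,

$$\sum_{k<m}l_k\le K_0(D+\vartheta L)+2D .$$

The constant $K_0$ does not depend on $\vartheta$, and $\vartheta\log(1/\vartheta)\to0$ as $\vartheta\to0$. For small $\vartheta$, the term containing $L$ can thus be absorbed into the left side of (21). This bounds $L$ by a multiple of $D$, and Theorem 1(b) bounds $D$ by a multiple of the chord.

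**Part (b).** Every finite composition of translations and maps $S_t$ is $C$-Lipschitz. Indeed, its action on two points is realized by two perturbed trajectories with the same jumps. Their perturbations differ by a constant, so (3) applies.

Let $\mathcal M$ be the set of derivatives $DS_t(a)$, over all $t>0$ and all points of differentiability. The translations can be chosen to lead through any prescribed sequence of such points. By the chain rule, every finite product of elements of $\mathcal M$ has norm at most $C$.

Following Rota and Strang [9], let $N(v)$ be the supremum of $\|Mv\|$ over all such products $M$, including the identity. This is a norm, and every element of $\mathcal M$ has $N$-operator norm at most one. Since $S_t$ is Lipschitz and its derivative lies in $\mathcal M$ almost everywhere, $S_t$ is nonexpansive in $N$. ∎

## 9. Discussion

Bounded sensitivity excludes periodic orbits and forces bounded trajectories to converge. Among locally Lipschitz fields, it forces them to have finite length in the plane, but not in any higher dimension. Several questions remain.

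- **Discontinuous planar systems.** The proof of Theorem 2 linearizes the field along almost every trajectory. Theorem 4 covers discontinuous systems that are nonexpansive in some norm. We do not know whether the conclusion holds for all planar differential inclusions with bounded sensitivity.

- **The planar constant.** Linear spirals, together with the sensitivity bound for linear systems in [2], show that the chord-arc constant must grow at least linearly in $C$. Theorem 2 gives a quadratic bound.

- **Gradient and analytic systems.** The field of Theorem 3 is only Lipschitz, and is not constructed as a gradient. It would be interesting to know whether there is such an example that is real analytic, or is the gradient of a nonconvex function.

## References

[1] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems, arXiv:1807.08139.

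[2] A. Sharifnassab and S. J. Golestani, When do trajectories have bounded sensitivity to cumulative perturbations?, arXiv:1905.11746.

[3] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991).

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015), arXiv:1211.3227.

[5] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96 (2017), arXiv:1707.04922.

[6] S. P. Bhat and D. S. Bernstein, Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria, *Math. Control Signals Syst.* 22 (2010), 155–184.

[7] S. B. Angenent, Nonlinear analytic semiflows, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

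[8] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935).

[9] G.-C. Rota and G. Strang, A note on the joint spectral radius, *Indag. Math.* 22 (1960).

## Appendix A. Proof of Lemma 2

Four disjoint round discs in the open unit disc can be shrunk, moved along paths without collisions, and enlarged to any other four such discs. This motion extends to a smooth isotopy with compact support in the open unit disc. Let the isotopy parameter be a smooth function of $z$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge3/4$.

We obtain a diffeomorphism $\Theta$ of $\mathbb R^3$ that preserves $z$, is the identity outside a compact subset of the interior of $Q$, and equals $\beta_i\circ\alpha_i^{-1}$ near $\alpha_i(Q)$.

Let $\Psi$ be the identity outside $Q$, and let $\Psi(p^*)=(s^*,0,0)$. For $\omega\in\mathcal T$, put

$$\Psi=\beta_\omega\circ\Theta\circ\alpha_\omega^{-1}\qquad\text{on}\qquad \alpha_\omega(Q)\setminus\bigcup_{\omega i\in\mathcal T}\alpha_{\omega i}(Q).$$

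These formulas agree near the interfaces, and the pieces accumulate only at $p^*$. Hence $\Psi$ has the stated mapping and regularity properties.

**Part (b).** Let $p$ lie outside the cylinders of level $k$, and let $\omega'\in\mathcal T$. If $|\omega'|\le k$, then $9^{-|\omega'|}\ge9^{-k}$. Otherwise let $\omega$ be its prefix of length $k$, so that $|c_{\omega'}-c_\omega|\le0.7\cdot9^{-k}$. Since $\Psi(p)\notin\beta_\omega(Q)$, either $z^2>9^{-k}$ or $|s-c_{\omega'}|+|u|\ge0.3\cdot9^{-k}$. Taking the infimum over $\omega'$ gives $r^2\ge0.3\cdot9^{-k}$.

**Part (a).** On a piece of level $j$, the definition of $r$ gives $r\lesssim3^{-j}$, and (b) gives $r\gtrsim3^{-j}$. On $P_4\setminus Q$, $r$ is comparable to one. The derivative bounds follow by scaling those of $\Theta$. They imply $\|\nabla(r^2)\|\lesssim r$ almost everywhere, so $r$ is Lipschitz.

**Part (c).** The words $4\cdots4$ give $m\le d$ in the limit. Each of them contributes at least $d$ to the infimum, because its interval contains $s^*$.

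Any other $\omega\in\mathcal T$ begins with $k$ fours followed by a one, for some $k$. Then $|\omega|\le5k+1$ and $|c_\omega-s^*|\le2\cdot9^{-k}$. If $d\ge4\cdot9^{-k}$, then $|s-c_\omega|\ge d/2$. Otherwise $9^{-|\omega|}\gtrsim d^5$.

**Part (d).** Join $\Psi(p)$ to $\Psi(p')$ by three segments. First increase $|z|$ by $\eta$, then change $(s,u)$, and then change the height to $z'$. By (a), $\|\partial_z\Psi^{-1}\|\lesssim1$, so the preimages of the two vertical segments have length $O(\eta)$. On the middle segment,

$$r^2\ge\max\big\{\eta^2,\ r(p)^2-2\eta(r(p)+\eta)\big\}\gtrsim(r(p)+\eta)^2 .$$

By (a), its preimage also has length $O(\eta)$. ∎

## Appendix B. Proof of Lemma 3

We treat both parts together, taking $\varepsilon=0$ for (a). Let $\tilde p$ be a perturbed trajectory of $f$ from a point of $P_2$, and put $y=\tilde p-U$.

The $i$th horizontal component of $f_0(\tilde p)$ is nonzero only if $|y_i|>2-\varepsilon$. In that region both it and $G_i(\tilde p)$ decrease $|y_i|$, by (11). Its integral is therefore at most $\varepsilon$ in absolute value.

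Move these two integrals from $y$ into the perturbation, and enlarge $\varepsilon$ by a constant factor. By (11), the new $y$ stays in $P_2$. It satisfies

$$\dot y=\tilde\chi\,\tilde\psi\,V(\tilde p)+(0,0,P),\qquad P=q(\Pi\tilde x,\tilde z)_+ .$$

The second term changes $w$ and $2\ell$ at a combined rate of at most $P/4$. Also, $P>0$ implies $q(y)>-2\varepsilon$. For Lipschitz functions, $\partial$ below denotes the upper one-sided directional derivative.

**Decrease of $w$.** Let $K_1$ be a large constant, chosen after $\kappa$. If $w>K_1\varepsilon$, then $r>K_1\varepsilon$ and $|u|>K_1\varepsilon r$. By (10), $\partial|u|/|u|\le-(\kappa-1)/r^2$, and $R$ changes at rate at most $2$ in the direction $V(\tilde p)$. For $\kappa\ge6$ this gives

$$\frac{\partial w}{w}\le\frac{\partial|u|}{|u|}\Big(1-\frac{|u|}{2r^2}\Big)+\frac1{r^2}\le-\frac{\kappa}{4r^2}. \tag{22}$$

In particular, $\hat w=\max\{w,K_1\varepsilon\}$ can increase only through the term $P$.

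**The range $\ell>K_2\varepsilon$.** Let $K_2$ be a constant much larger than $K_1$, and put $q_1=\hat w-2\ell-z\ge q$. We claim that, almost everywhere on the set of times where $\ell>K_2\varepsilon$ and $q_1\ge-2\varepsilon$,

$$\dot q_1\le-P/2-\tilde\chi\tilde\psi\,\theta/2 . \tag{23}$$

In this range $r,d\ge\ell>K_2\varepsilon$. Hence (10) applies, and by (9) the ratios $\tilde\ell/\ell$ and $\tilde\theta/\theta$ are within $1/100$ of one. In particular $\partial(-2\ell)\le2.2\,\theta$.

If $z\le-3\ell/2$, then $\tilde z\le-5\tilde\ell/4$, so $\partial z=3\tilde\theta\ge2.9\,\theta$. This gives (23).

If $z>-3\ell/2$, then $q_1\ge-2\varepsilon$ implies $\hat w=w\ge\ell/4>K_1\varepsilon$ and $|z|\le6w$. From $r^2\le d+z^2+Awr$ we obtain $r^2\lesssim d+w^2$. Consequently

$$w/r^2\gtrsim\min\{w/d,\,1/w\}\gtrsim\theta,$$

with constants independent of $\kappa$. For large $\kappa$, (22) gives $\partial w\le-3\theta$. Since $\partial z\ge0$, (23) holds in this case too.

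**Conclusion.** For $\varepsilon=0$, (23) is the inequality of part (a) wherever $\ell>0$. Where $\ell=0$, the field $G$ vanishes and the inequality is immediate.

For (b), consider first the period before $\ell\le K_2\varepsilon$ holds for the first time. The nonnegative function $(q_1+2\varepsilon)_+$ starts at $O(\varepsilon)$ and has derivative at most $-P/2$, by (23).

From that time on, use $q_2=\hat w-z\ge q$ instead. The function $(q_2+2\varepsilon)_+$ is $O(\varepsilon)$ at the switching time. By (22), its derivative is at most $-P/2$, whatever the later values of $\ell$.

Thus $\int P\,dt=O(\varepsilon)$, and this integral can also be moved into the perturbation. ∎
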